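# A SHARP BOUND FOR TRUNCATED SECOND MOMENTS AND THE BEST EXPONENT IN EATON'S PROBABILITY INEQUALITY

Claude

*Autonomous unpublished manuscript*

Consider $S_n(\theta)=\sum_1^n\theta_iY_i$, where $\sum\theta_i^2=1$ and the $Y_i$ are independent, centered and bounded by 1 in absolute value. Let $Z$ be standard normal.

**THEOREM.** (i) *For every $u\ge0$, the supremum over all such sums is*
$$\sup E(|S_n(\theta)|-u)_+^2=\max\{E(|Z|-u)_+^2,\ \tfrac12(\sqrt2-u)_+^2\}.$$
*The second term exceeds the first exactly when $0<u<u_0=0.48861\ldots$.*

(ii) *Let $p>0$. The inequality*
$$P\{|S_n(\theta)|\ge\alpha\}\le H_p(\alpha)\equiv\inf_{0\le u<\alpha}\frac{E(|Z|-u)_+^p}{(\alpha-u)^p}$$
*holds for all such sums and all $\alpha>0$ if and only if $p\ge p_*$, where $p_*\approx2.198$ solves $H_p(\sqrt2)=\frac12$.*

## 1. Introduction.

Write $T_n(\theta)=\sum_1^n\theta_iU_i$, where the $U_i$ are independent random signs and $\sum\theta_i^2=1$. Write $T_n$ when the coefficients are equal. Eaton (1974) obtained the tail bound $H_3$ from the case $p=3$ of
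$$E(|T_n(\theta)|-u)_+^p\le E(|Z|-u)_+^p. \tag{1.1}$$
His argument needs a test function with a convex second derivative, so it stops at the cube. Here we find the exact supremum of the left side of (1.1) for $p=2$, and deduce the least exponent that can replace 3 in the tail bound. The obstruction in both problems is $T_2$.

Haagerup (1981) proved (1.1) for $u=0$ and $p\ge2$. Yu (2025, Theorem 4) proved it for $p=1$, and hence for $p\ge1$, when $u$ exceeds an absolute constant, taken there to be at least $10^6$. For $p=2$ we show that the exact threshold is $u_0$. The formula below this threshold contains Szarek's (1976) inequality $E|T_n(\theta)|\ge2^{-1/2}$ as a limiting case.

As for tails, Pinelis (1994) showed that $H_3(\alpha)\le(2e^3/9)P\{|Z|\ge\alpha\}$ for large $\alpha$. For random signs, Bentkus and Dzindzalieta (2015) found the best constant, $3.178\ldots$, in the comparison with the normal tail; it too is attained by $T_2$. Their bound and that of Pinelis (2012) are smaller than $H_2$ for large $\alpha$. They do not give (1.1), however, and the convexity argument of Section 3 does not carry them over to asymmetric variables.

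Our proof combines induction on $n$, as in Bobkov, Götze and Houdré (2001), with Haagerup's use of the arithmetic-geometric mean inequality on characteristic functions. The numerical bounds involve only values of elementary functions, the normal distribution function and the zeta function, and are rounded in the safe direction.

Let $\varphi$ be the normal density. Put $G_0(u)=P\{Z>u\}$, $G_k(u)=E(Z-u)_+^k$ and $G=G_2$. These functions are log-concave, $G_k'=-kG_{k-1}$ for $k\ge1$, and
$$G_1=\varphi-uG_0,\qquad G=G_0-uG_1,\qquad G_3=2G_1-uG.$$
For a symmetric $X$ of variance one, set
$$g_X(u)=E(X-u)_+^2,\qquad \Delta_X=G-g_X.$$
Then $\Delta_X(0)=0$, and $g_X^{1/2}$ is convex by Minkowski's inequality. Also $\Delta_X'(u)=E|X-u|-E|Z-u|$. The formula $|x|=(2/\pi)\int_0^\infty(1-\cos tx)t^{-2}dt$ therefore gives
$$\Delta_X(u)=\frac2\pi\int_0^\infty\big(e^{-t^2/2}-E\cos tX\big)\frac{\sin ut}{t^3}\,dt. \tag{1.2}$$

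**LEMMA 1.** *We have $0<(G^{1/2})''\le0.276$. Suppose that $\Delta_X(y)\ge0$ and that $g_X(x)^{1/2}$ is at most the value at $x$ of the tangent to $G^{1/2}$ at $y$. Then $\Delta_X\ge0$ between $x$ and $y$. The condition at $x$ holds if*
$$\Delta_X(x)\ge0.276\,G(x)^{1/2}(x-y)^2.$$

PROOF. We have $(G^{1/2})''=(G_0G-G_1^2)/G^{3/2}$, which is positive by Schwarz's inequality. Numerator and denominator vanish at $+\infty$, and the ratio of their derivatives is $\omega=\varphi G^{1/2}/(3G_1)$. Since $G_1(u)/\varphi(u)=\int_0^\infty te^{-ut-t^2/2}dt$ is log-convex, $\omega$ is log-concave. To five places its values at $0.6$, $0.7$, $0.8$ are $0.27394$, $0.27446$, $0.27323$. Hence $\omega\le\omega(0.7)^2/\omega(0.8)<0.276$, which proves the first assertion.

Between $x$ and $y$ the tangent lies above $g_X^{1/2}$ and below $G^{1/2}$, which proves the second. The last follows from Taylor's formula and $g_X^{1/2}\le G^{1/2}-\Delta_X/(2G^{1/2})$. ∎

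Let $L(u)=g_{T_2}(u)=\frac14(\sqrt2-u)_+^2$ for $u\ge0$. On $[0,\sqrt2]$ the strictly convex function $G^{1/2}-L^{1/2}$ starts at zero with negative slope and ends positive. It thus has exactly one more zero, $u_0=0.48861\ldots$. So $G<L$ on $(0,u_0)$ and $G>L$ on $(u_0,\infty)$. Since $L^{1/2}$ is linear on $[0,u_0]$,
$$\Delta_X(u_0)\ge0\quad\text{implies}\quad g_X\le L\ \text{ on }[0,u_0]. \tag{1.3}$$

For $0\le r<1$, let $D_r$ denote $\Delta_X$ when $X=rU_1+(1-r^2)^{1/2}Z$, with $Z$ independent of $U_1$.

**LEMMA 2.** *For $u\ge0$, $D_r(u)$ is nonnegative and nondecreasing in $r$. In the range $r^2\le\frac12$:*

(a) $D_r(u)\ge\frac16r^4u\varphi(u)$ *if* $u\le1.2$;

(b) $D_r(u)\ge\frac16r^4e^{r^2/2}u\varphi(u)$ *if* $u\le0.85$;

(c) $D_r(u_0)/r^4$ *is nondecreasing in* $r$.

PROOF. Differentiate (1.2) in $r$ and use $\sin rt-rt\cos rt=t^2\int_0^rx\sin xt\,dx$. If $\psi$ is the $N(0,1-r^2)$ density, the result is
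$$\frac{\partial}{\partial r}D_r(u)=\int_0^rx[\psi(u-x)-\psi(u+x)]\,dx=\tfrac23r^3u\varphi(u)\lambda,$$
where, with $z=r^2/(1-r^2)$ and $y=uv[z(1+z)]^{1/2}$,
$$\lambda=(1+z)^{3/2}\int_0^13v^2e^{-z(u^2+v^2)/2}\,\frac{\sinh y}{y}\,dv.$$
This proves the first assertion. For $z\le1$ and $u^2\le\frac12$, both $(1+z)^{3/2}e^{-z(u^2+v^2)/2}$ and $y$ are nondecreasing in $z$, which gives (c).

By Jensen's inequality,
$$\log\lambda-cr^2\ge\tfrac32\log(1+z)-(\tfrac12u^2+\tfrac3{10})z-\frac{cz}{1+z}.$$
For $0\le c\le\frac34$ the right side is concave in $z$ and vanishes at 0. It is positive at $z=1$ when $c=0$, $u\le1.2$, and when $c=\frac34$, $u\le0.85$. In these cases $\lambda\ge e^{cr^2}$ for $r^2\le\frac12$. Integration in $r$, with Jensen's inequality once more, gives (a) and (b). ∎

The next lemma starts from the zero bias identity of Goldstein and Reinert (1997); a link between first and third moments is also used by Tang and Tkocz (2026). The passage from cubes to squares follows Pinelis (1998).

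**LEMMA 3.** *If $X=T_n(\theta)$, $b\ge0$ and $B\ge\max(1,b+0.41)$, then*
$$\frac{g_X(B)}{G(B)}\le\frac{4e}9\,\frac{g_X(b)}{G(b)}.$$

PROOF. Take $\theta_i\ge0$ and put $g_k(u)=E(X-u)_+^k$. When $f'$ is convex, the trapezoid rule gives
$$E\,\theta_iU_if(X)=\tfrac12\theta_iE\int_{-\theta_i}^{\theta_i}f'(X-\theta_iU_i+s)\,ds\le\theta_i^2Ef'(X).$$
Summing with $f(x)=(x-u)_+^2$ yields $g_3+ug_2\le2g_1$. Thus $W=G_3g_2-g_3G$ satisfies
$$W'=2g_3G_1-2G_3g_1\le-uW.$$
As $W$ vanishes for large $u$, it is nonnegative. Hence $g_3/G_3$ is nonincreasing and is at most $g_2/G$.

Let $\delta=G_3(B)/(3G(B))$. Log-concavity gives $\delta\le G_3(1)/(3G(1))<0.41$ and $G_3(B-\delta)\le eG_3(B)$. Since $x_+^2\le4(x+\delta)_+^3/(27\delta)$,
$$g_2(B)\le\frac{4g_3(B-\delta)}{27\delta}\le\frac{4eG_3(B)}{27\delta}\,\frac{g_2(b)}{G(b)}=\frac{4e}9\,G(B)\,\frac{g_2(b)}{G(b)}.\qquad∎$$

## 2. The inequality for random signs.

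Throughout this section $T=T_n(\theta)$, all $\theta_i$ are positive, and $\tau=\theta_1=\max\theta_i$.

**PROPOSITION 1.** *If $\tau^2\le0.29$ and $\tau+\tau^3\le u\le1$, then $\Delta_T(u)\ge0$.*

PROOF. Put $q=\sum\theta_i^4$ and $\chi(t)=\prod\cos\theta_it$. Split $|\cos\theta_it|^{1/\theta_i^2}=k_i(t)+l_i(t)$, where $k_i$ is the part on $[0,\pi/(2\theta_i)]$ and $l_i$ is the rest. Then $k_i(t)\le e^{-t^2/2}$, and the arithmetic-geometric mean inequality gives
$$|\chi|\le\textstyle\sum\theta_i^2(k_i+l_i). \tag{2.1}$$
We also have
$$|e^{-t^2/2}-\chi(t)|\le\tfrac13qt^4e^{-t^2/2}+\textstyle\sum\theta_i^2l_i(t). \tag{2.2}$$
For $\tau t\le\pi/2$ this follows from $(1-x^4/4)_+\le e^{x^2/2}\cos x\le1$ on $[0,\pi/2]$. For $\tau t>\pi/2$ it follows from (2.1), because then $qt^4>6$.

To estimate the contribution of $k_i$, we first show that
$$\arccos e^{-z^2/2}\le x\equiv\frac z{1+z^2/12},\qquad0\le z\le\pi. \tag{2.3}$$
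We may assume $x<\pi/2$. Solving for $z$, which is the smaller root, gives $z^2=12\sum_{j\ge1}C_j(x^2/12)^j$, where the Catalan numbers $C_j$ satisfy $C_j\le4^{j-1}/j$. The first two terms, $x^2+x^4/6$, agree with those of $-2\log\cos x$. By the product formula for the cosine, the coefficient of $x^{2j}$ in $-2\log\cos x$ is at least $(2/j)(2/\pi)^{2j}$. This exceeds $3^{1-j}/j$ for $j\ge3$. So $z^2\le-2\log\cos x$, which is (2.3).

We now compare level sets, in the manner of Nazarov and Podkorytov (2000). Define $\eta(y)\le y$ by $k_i(\eta(y))=e^{-y^2/2}$. Then
$$e^{-t^2/2}-k_i(t)=\int_0^\infty ye^{-y^2/2}\,1\{\eta(y)<t<y\}\,dy.$$
For $y\le\pi/u$ we have $\theta_iy\le\pi$, so (2.3) gives $1/\eta(y)-1/y\ge\theta_i^2y/12$. Since $(\sin ut)/t$ decreases on $(0,\pi/u)$,
$$\int_0^{\pi/u}(e^{-t^2/2}-k_i)\frac{\sin ut}{t^3}\,dt\ge\frac{\theta_i^2}{12}\int_0^{\pi/u}ye^{-y^2/2}\sin uy\,dy\ge\frac{\pi\theta_i^2}{12}u\varphi(u).$$
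In the last step, the integral over $(0,\infty)$ equals $\pi u\varphi(u)$, and the part beyond $\pi/u$ is negative because $ye^{-y^2/2}$ decreases there.

In (1.2), use (2.1) for $t\le\pi/u$ and (2.2) for $t>\pi/u$. With $N=\tau^{-2}$, we obtain
$$\tfrac\pi2\Delta_T(u)\ge q\,[F(u)-J], \tag{2.4}$$
where
$$F(u)=\tfrac\pi{12}u\varphi(u)-\tfrac13e^{-\pi^2/(2u^2)},\qquad J=\int_{\pi/2}^\infty\frac{|\cos x|^N}{x^3}\,dx.$$

By periodicity, $J=\pi^{-3}\int_{-\pi/2}^{\pi/2}V(x)\cos^Nx\,dx$, where $V$ is the even part of $\sum_{k\ge1}(k+x/\pi)^{-3}$. That is,
$$V(x)=\sum_{j\ge0}(j+1)(2j+1)\zeta(2j+3)(x/\pi)^{2j}.$$
The coefficients are positive and $V(\pi/2)=7\zeta(3)-4$. Hence, for $|x|<\pi/2$,
$$V(x)\le1.2021+0.6304x^2+0.1553x^4+0.05x^6\le1.205\sec x.$$
For the second inequality, the first four terms of the secant series leave a difference of at least $0.0029-0.028x^2+0.095x^4>0$.

Watson's (1959) inequality $\Gamma(x+1)/\Gamma(x+\frac12)\ge(x+\frac14)^{1/2}$, $x\ge0$, gives $\int_{-\pi/2}^{\pi/2}\cos^{N-1}x\,dx\le[2\pi/(N-\frac12)]^{1/2}$. Therefore
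$$J\le0.0975\,\tau(1-\tau^2/2)^{-1/2}<0.057.$$

The function $F$ is concave on $(0,1]$ and $F(1)>0.06$. So it remains to show $F(v)\ge J$ at $v=\tau+\tau^3<0.7$. The ratio of the second term of $F$ to the first is increasing, and is below $10^{-3}$ at $0.7$. Hence $F(v)\ge0.1043\,ve^{-v^2/2}$. With $s=\tau^2$, it now suffices that
$$(1+s)(1-s/2)^{1/2}e^{-s(1+s)^2/2}\ge0.935,\qquad0\le s\le0.29.$$
The left side is log-concave, with end values $1$ and $0.937\ldots$. ∎

For $n\ge2$, write $T=\tau U_1+\sigma X$, where $\sigma=(1-\tau^2)^{1/2}$. Conditioning on $U_1$ gives
$$g_T(u)=\tfrac12\sigma^2[g_X(A)+g_X(B)],\qquad A=\frac{u-\tau}\sigma,\quad B=\frac{u+\tau}\sigma, \tag{2.5}$$
and hence
$$\Delta_T(u)=D_\tau(u)+\tfrac12\sigma^2[\Delta_X(A)+\Delta_X(B)]. \tag{2.6}$$
The next two propositions form the induction step. Both assume that
$$\Delta_X(v)\ge0\quad\text{for all }v\ge\min(u_0,\tau/\sigma). \tag{2.7}$$
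Then $\Delta_X(B)\ge0$ for every $u\ge0$. At $u=\tau$ we have $A=0$, so Lemma 2(b) gives
$$\Delta_T(\tau)\ge\frac{\tau^5}{6(2\pi)^{1/2}}\ge0.0664\,\tau^5\qquad\text{if }\tau^2\le\tfrac12. \tag{2.8}$$

**PROPOSITION 2.** *Under* (2.7), $\Delta_T(u)\ge0$ *for all* $u\ge\tau$.

PROOF. By (2.6) we may assume $A<u_0$. Then $u<\tau+\sigma u_0\le(1+u_0^2)^{1/2}<1.12$.

Suppose first that $\tau^2\le0.29$. Then $u<\tau+\sigma u_0<1$, so Proposition 1 covers $u\ge\tau+\tau^3$. In this range $\tau G(\tau)^{1/2}$ is increasing, since $\tau G_1(\tau)\le G(0)/4<G(\tau)$. Its largest value is below $0.238$. Hence
$$0.276\,G(\tau)^{1/2}\tau^6\le0.0657\,\tau^5.$$
By (2.8), Lemma 1 applies with $x=\tau$ and $y=\tau+\tau^3$, and covers the remaining $u$.

Suppose next that $\tau^2>0.29$. By (1.3) and Taylor's formula for $G$,
$$-\Delta_X(A)\le L(A)-G(A)\le0.0908A-\tfrac14A^2+0.133A^3.$$
This cubic is below $0.0093$ on $[0,u_0]$, where its maximum is near $0.22$. It is below $0.008$ on $[0,0.133]$.

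By Lemma 2 with $r^2=0.29$, the quantity $2D_\tau(u)/\sigma^2$ is at least $0.03948\,u\varphi(u)$, and at least $0.0456\,u\varphi(u)$ if $u\le0.85$. There are three cases.

- If $0.85\le u\le1.12$, then $u\varphi(u)\ge0.2362$, and the quantity exceeds $0.0093$.
- If $0.64\le u\le0.85$, then $u\varphi(u)\ge0.208$, and it again exceeds $0.0093$.
- If $\tau\le u\le0.64$, then $u\varphi(u)\ge0.185$, and it exceeds $0.008$. Here $A\le0.1015/0.768<0.133$.

In each case (2.6) is nonnegative. ∎

**PROPOSITION 3.** *Under* (2.7), *if* $\tau>u_0$, *then* $\Delta_T\ge0$ *on* $[u_0,\tau]$.

PROOF. We first treat $u=u_0$. Put $a=-A=(\tau-u_0)/\sigma>0$. By symmetry, $g_X(-a)=1+a^2-g_X(a)$. If $\tau\ge0.85$, then (2.5) and $g_X(B)\le g_X(a)$ give
$$g_T(u_0)\le\tfrac12(1-2\tau u_0+u_0^2)<0.21<G(u_0).$$

So let $\tau\le0.85$, in which case $a<1$. Define
$$Q=\frac{(\sqrt2-u_0)^2-(\tau+\sigma-u_0)^2}{\sigma(\tau-u_0)}\ge0,\qquad R=\frac{2G(B)}a-Q.$$
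Because $G(u_0)=L(u_0)$, equation (2.5) becomes
$$4\sigma^{-2}\Delta_T(u_0)=aQ+2g_X(a)-(1-a)^2-2g_X(B). \tag{2.9}$$

The point is that a large $g_X(B)$ forces a large $g_X(a)$. For $a\le b\le1$, the function $(|x|-a)_+^2-(a/b)(|x|-b)_+^2$ is convex in $x^2$. Jensen's inequality gives
$$2g_X(a)-(1-a)^2\ge(a/b)[2g_X(b)-(1-b)^2].$$
Put $\rho=g_X(B)/G(B)\in[0,1]$. If $B\ge\max(1,b+0.41)$, Lemma 3 bounds (2.9) below by
$$aQ+\frac ab\Big[\frac9{2e}\rho G(b)-(1-b)^2\Big]-2\rho G(B).$$
This is affine in $\rho$. Checking $\rho=0$ and $\rho=1$, we see that it is nonnegative provided
$$\frac{(1-b)^2}b\le Q,\qquad R\le\gamma(b)\equiv\frac1b\Big[\frac9{2e}G(b)-(1-b)^2\Big]. \tag{2.10}$$

Four values of $b$ suffice.

| range of $\tau$ | $B\ge$ | $Q\ge$ | $R\le$ | $b$ | $(1-b)^2/b\le$ | $\gamma(b)\ge$ |
|---|---|---|---|---|---|---|
| $(u_0,\,0.625]$ | 1.12 | 0.148 | 0.206 | 0.70 | 0.129 | 0.207 |
| $[0.625,\,0.665]$ | 1.42 | 0.033 | 0.167 | 0.85 | 0.027 | 0.176 |
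| $[0.665,\,0.685]$ | 1.54 | 0.008 | 0.140 | 0.93 | 0.006 | 0.150 |
| $[0.685,\,0.85]$ | 1.61 | 0 | 0.119 | 1 | 0 | 0.124 |

We verify the entries. Both $a$ and $B$ increase with $\tau$, and $a<0.27$ in the first three rows. On $(u_0,2^{-1/2}]$ the numerator of $Q$ decreases and its denominator increases. So the bounds for $B$ and $Q$ come from the endpoints.

For $R$, apply the identity (2.9) with $Z$ in place of $X$. This gives
$$R=\frac{2G(a)-(1-a)^2}a-\frac{4D_\tau(u_0)}{\sigma(\tau-u_0)}. \tag{2.11}$$
The function $2G(a)-(1-a)^2$ is concave for $a\ge0$ and vanishes at 0. The first fraction in (2.11) is therefore decreasing, and is at most $2-2(2/\pi)^{1/2}<0.4043$.

In the first row, Lemma 2(b) shows that the second fraction is at least $0.1153\,h(\tau)/(\tau-u_0)$, where $h(\tau)=\tau^4e^{\tau^2/2}/\sigma$. The function $h$ is convex. Its tangent at $0.611$ has slope above $1.725$ and vanishes at $0.4880\ldots<u_0$. Thus $R\le0.4043-0.1153\cdot1.725<0.206$.

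For $\tau\ge0.625$, the function $\tau^4/[\sigma(\tau-u_0)]$ is increasing, because $(\tau-u_0)(4/\tau+\tau/\sigma^2)$ is increasing and exceeds 1 at $0.625$. By (2.11) and Lemma 2(c), $R$ decreases on $[0.625,2^{-1/2}]$. Beyond $2^{-1/2}$ we have $R\le2G(B)/a$, which is decreasing and equals $R$ at $2^{-1/2}$. So in the last three rows $R$ is bounded by its value at the left endpoint. To four places these values are $0.1665$, $0.1391$ and $0.1183$.

Thus (2.10) holds, and $\Delta_T(u_0)\ge0$.

To cover $[u_0,\tau]$, apply Lemma 1 with $y=u_0$ and $x=\tau$. Suppose $\tau^2\le\frac12$. Since $\tau-0.63\tau^3<0.486$, we have $\tau-u_0\le0.63\tau^3$. Also $\tau G(\tau)^{1/2}\le\frac12$. Hence
$$0.276\,G(\tau)^{1/2}(\tau-u_0)^2\le0.055\,\tau^5,$$
and (2.8) suffices.

Suppose $\tau^2>\frac12$. Then (2.5) gives
$$g_T(\tau)^{1/2}\le\sigma[\tfrac14+\tfrac12G(2)]^{1/2}\le0.503(\sqrt2-\tau).$$
The tangent to $G^{1/2}$ at $u_0$ has slope greater than $-0.44$. Its value at $\tau$ is therefore at least $\frac12(\sqrt2-\tau)+0.06(\tau-u_0)$, which exceeds $0.503(\sqrt2-\tau)$. ∎

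**THEOREM 1.** *For all $n$ and $\theta$,*
$$E(T_n(\theta)-u)_+^2\le E(Z-u)_+^2\quad\text{if }u\ge\min(u_0,\max|\theta_i|), \tag{2.12}$$
$$E(T_n(\theta)-u)_+^2\le\tfrac14(\sqrt2-u)^2\quad\text{if }0\le u\le u_0. \tag{2.13}$$
*The sum $T_2$ gives equality in* (2.13) *and violates the inequality in* (2.12) *at every* $u\in(0,u_0)$.

PROOF. We may take all $\theta_i>0$. For $n=1$, (2.12) is Jensen's inequality, since $(|x|-u)_+^2$ is convex in $x^2$. For $n\ge2$, the coefficients of $X$ are at most $\tau/\sigma$, so the induction hypothesis gives (2.7). Propositions 2 and 3 then give (2.12). Now (2.13) follows from (1.3). The last assertion follows from the definition of $u_0$. ∎

**COROLLARY 1.** *Let $\ell_u(x)=\frac12[x^2-(|x|-u)_+^2]$ be Huber's loss, with $u>0$. Then*
$$\inf_{n,\theta}E\ell_u(T_n(\theta))=\min\{E\ell_u(T_2),\ E\ell_u(Z)\}.$$

PROOF. We have $E\ell_u(T)=\frac12-g_T(u)$. Apply Theorem 1, and note that $g_{T_n}\to G$ by the central limit theorem and the bound $ET_n^4\le3$. ∎

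Since $\ell_u(x)\le u|x|$, we get $E|T_n(\theta)|\ge2^{-1/2}-u/4$ for $0<u\le u_0$. Letting $u\to0$ gives Szarek's inequality, which was not used above.

## 3. Bounded variables and the best exponent.

To pass from signs to the $Y_i$ we use the argument that Eaton (1974) credits to Hoeffding. It rests on a result of Hunt (1955): if $f$ is continuous and separately convex on $[-1,1]^n$, then $Ef(Y_1,\ldots,Y_n)\le Ef(U_1,\ldots,U_n)$.

**THEOREM 2.** *For $u\ge0$, the supremum of $E(|S_n(\theta)|-u)_+^2$ over $n$, $\theta$ and the laws of the $Y_i$ is $2\max\{G(u),L(u)\}$. Moreover,*
$$E(|S_n(\theta)|-u)_+^p\le E(|Z|-u)_+^p$$
*whenever $p\ge2$ and $u\ge\min(u_0,\max|\theta_i|)$.*

PROOF. The function $(|x|-u)_+^2$ is convex, so Hunt's inequality and Theorem 1 give the upper bounds for $p=2$. The value $2L(u)$ is attained by $T_2$, and $2G(u)$ is approached by $T_n$. For $p>2$, integrate the case $p=2$ using
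$$(|x|-u)_+^p=\tfrac12p(p-1)(p-2)\int_u^\infty(|x|-v)_+^2(v-u)^{p-3}\,dv.\qquad∎$$

We turn to the bounds $H_p$. Put $K_p(u)=E(|Z|-u)_+^p$. The infimum defining $H_p(\alpha)$ is attained and is continuous in $p$.

It is also strictly increasing in $p$. Given $0<r<p$ and $0\le u<\alpha$, put $v=\alpha-r(\alpha-u)/p\in(u,\alpha)$. Apply $(1+y/r)_+^r\le(1+y/p)_+^p$ with $y=p(|Z|-\alpha)/(\alpha-u)$. Taking expectations gives
$$K_r(v)/(\alpha-v)^r<K_p(u)/(\alpha-u)^p.$$

Now $H_2(\sqrt2)<\frac12$, because $G<L$ on $(0,u_0)$. Eaton's theorem applied to $T_2$ gives $H_3(\sqrt2)\ge\frac12$. So there is a unique $p_*\in(2,3]$ with
$$H_{p_*}(\sqrt2)=\tfrac12. \tag{3.1}$$
Numerically $p_*\approx2.198$, with the infimum attained near $u=0.15$. These two values are not used in the proof.

**THEOREM 3.** *Let $p>0$. Then $P\{|S_n(\theta)|\ge\alpha\}\le H_p(\alpha)$ holds for all $\alpha>0$ and all sums $S_n(\theta)$ if and only if $p\ge p_*$.*

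PROOF. If $p<p_*$, then $P\{|T_2|\ge\sqrt2\}=\frac12>H_p(\sqrt2)$.

Let $p\ge p_*$, and write $P(\alpha)=P\{|S_n(\theta)|\ge\alpha\}$. By (3.1) and monotonicity in $p$,
$$\tfrac12(\sqrt2-u)_+^p\le K_p(u),\qquad u\ge0. \tag{3.2}$$
Put $\alpha_0=u_0+G(u_0)/G_1(u_0)=1.552\ldots$. We distinguish three ranges of $\alpha$.

Suppose $\alpha\le\sqrt2$. For $u\ge0$, the function $(\alpha-u)_+^p/\alpha^2$ is nondecreasing in $\alpha$. Chebyshev's inequality and (3.2) give
$$(\alpha-u)_+^pP(\alpha)\le\tfrac12(\sqrt2-u)_+^p\le K_p(u).$$

Suppose $\alpha\ge\alpha_0$. The derivative of $G(u)^{1/2}/(\alpha-u)$ has the sign of $G^{1/2}+(\alpha-u)(G^{1/2})'$. This expression increases for $u<\alpha$ and is nonpositive at $u_0$. So the infimum defining $H_2(\alpha)$ may be restricted to $u\ge u_0$. Markov's inequality and Theorem 2 give
$$P(\alpha)\le H_2(\alpha)\le H_p(\alpha).$$
The same computation shows that $H_2(\alpha_0)=2G(u_0)/(\alpha_0-u_0)^2$.

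Finally, suppose $\sqrt2\le\alpha\le\alpha_0$. For $u\ge0$, Theorem 2 at $u_0$ gives
$$(\alpha-u)_+^pP(\alpha)\le2G(u_0)\Big[\frac{(\alpha-u)_+^{p/2}}{\alpha-u_0}\Big]^2.$$
The bracket is a convex function of $\alpha$ divided by a positive affine one, so it is largest at an endpoint. At $\sqrt2$ the right side equals $\frac12(\sqrt2-u)_+^p$. At $\alpha_0$ it equals $(\alpha_0-u)_+^pH_2(\alpha_0)$. Both are at most $K_p(u)$. ∎

**COROLLARY 2.** *For $\alpha\ge\alpha_0=1.552\ldots$,*
$$P\{|S_n(\theta)|\ge\alpha\}\le2\inf_{0\le u<\alpha}\int_u^\infty\frac{(x-u)^2}{(\alpha-u)^2}\,\varphi(x)\,dx.$$

PROOF. This is the second case in the proof of Theorem 3. ∎

The sum $T_2$ shows that $p\ge p_*$ is also necessary for the moment inequality (1.1) to hold at every $u\ge0$. We have not proved that it is sufficient. The range not covered is $p_*\le p<3$ with $0<u<\min(u_0,\max|\theta_i|)$.
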